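# SUPPORT SEPARATION THEOREMS FOR INFINITE FAMILIES OF CONVEX SETS AND AN APPLICATION TO REVERSE DUALITY

Claude

*Autonomous unpublished manuscript*

When does a family of convex subsets of a Hausdorff locally convex space have a common tangent hyperplane? We prove that it has one if each set is bounded and the flats spanned by choosing one point from each set have a non-dense union. Tangency does not require a point of contact. The family may have any cardinality, and the sets need not be compact or solid. The theorem contains both the geometric Hahn–Banach theorem and Chien's support separation theorem for a bounded set. Over the reals, the side on which each set lies can be prescribed under a uniform separation condition. Without that condition this fails in every nonreflexive Banach space. We apply the main theorem to a class of problems with infinitely many reverse convex constraints.

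## 1. INTRODUCTION

The geometric Hahn–Banach theorem in a Hausdorff locally convex space $X$ may be stated as follows (see [5]):

*If the affine hull of the points $a_i$, $i\in I$, misses a nonempty open convex set $U$, then some closed hyperplane missing $U$ passes through every $a_i$.*

Surrogate duality for reverse convex problems needs hyperplanes that fit a set exactly. Call a closed hyperplane $\{\psi=c\}$ *tangent* to a convex set $A$ if $c$ is a boundary point of $\psi(A)$. Over the reals this means $c=\sup\psi(A)$ or $c=\inf\psi(A)$. Singer [10] showed, under a boundedness assumption, that the classical separation theorems in normed spaces can be realized by hyperplanes tangent to both sets. Chien [4] proved that, in a Hausdorff locally convex space of dimension at least two, every point outside a bounded closed convex set lies on a hyperplane tangent to it. He also treated certain unbounded sets. These are theorems on common tangents of two sets, and they suggest a general question:

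*Does the Hahn–Banach theorem remain true when the points $a_i$ are replaced by convex sets $A_i$, and "passes through" by "is tangent to"?*

For finitely many separated convex bodies in $\mathbb R^n$, common tangents are well understood. See Bisztriczky [1], Cappell, Goodman, Pach, Pollack, Sharir and Wenger [2], Lewis, von Hohenbalken and Klee [7], and Castillo, Doolittle and Samper [3]. We know of no corresponding theorem for infinite families. One cannot obtain it simply by taking a limit over finite subfamilies. The function $\psi\mapsto\sup\psi(A)$ is in general only lower semicontinuous in the weak* topology, and a limit of tangents need not be tangent.

We answer the question affirmatively for bounded sets. A *transversal* of $(A_i)_{i\in I}$ is a family $(a_i)_{i\in I}$ with $a_i\in A_i$. Its affine hull is a *transversal flat*. Theorem 2.6 states, over the real or the complex field:

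*If the $A_i$ are nonempty bounded convex sets and every transversal flat misses a nonempty open convex set $U$, then some closed hyperplane missing $U$ is tangent to every $A_i$.*

This follows from Theorem 2.4, our main result, which concerns vector-valued affine maps. The remaining results of Section 2 concern real spaces.

Unbounded sets can be admitted if one member of the family is bounded and tangency at infinity is allowed (Theorem 2.8). In a Banach space, points of contact with bounded closed convex sets can always be secured exactly when the space is reflexive (Theorem 2.10). The sides on which the sets lie can be prescribed under uniform separation (Theorem 2.11), but not in general (Theorem 2.12). Section 3 gives a strong duality principle for reverse convex problems whose feasible set is equicontinuous and whose associated linear systems are all consistent.

The decomposition near an extreme point in Lemma 2.2 is a device of Namioka and Asplund [8]. The use of sign patterns to describe families of linear systems is familiar from Rohn's work on interval equations [9].

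## 2. SUPPORT SEPARATION THEOREMS

Throughout, $I$ is a nonempty set and $X^*$ carries the weak* topology. We use the Krein–Milman theorem and the following form of Milman's converse (see [5]):

(M) If $L$ is compact and convex and $S\subset L$, then every extreme point of $L$ that lies in $\overline{\operatorname{co}}\,S$ belongs to $\overline S$.

Let $K$ be a nonempty compact convex subset of a Hausdorff locally convex space. For each $i\in I$ let $\mathcal A_i$ be a nonempty convex set of continuous affine maps from $K$ to a Euclidean space $\mathbb R^{m_i}$, $m_i\ge1$. We suppose that there are numbers $M_i>0$ with

$$|a(y)|\le M_i\qquad\forall a\in\mathcal A_i\ \ \forall y\in K. \tag{2.1}$$

Write $\mathcal A_i(y)=\{a(y)\mid a\in\mathcal A_i\}$. For unit vectors $\theta\in\mathbb R^{m_i}$ put

$$h_i(\theta,y)=\inf_{a\in\mathcal A_i}\langle\theta,a(y)\rangle,\qquad \rho_i(y)=\max_{|\theta|=1}h_i(\theta,y).$$

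The function $h_i$ is jointly upper semicontinuous, concave in $y$ and $M_i$-Lipschitz in $\theta$, and $|h_i|\le M_i$. Since the unit sphere is compact, $\rho_i$ is upper semicontinuous.

By separation in $\mathbb R^{m_i}$, we have $\rho_i(y)>0$ exactly when $0$ is outside the closure of $\mathcal A_i(y)$. Likewise $\rho_i(y)\ge0$ exactly when $0$ is outside its interior. Hence

$$\rho_i(y)=0\iff 0\in\operatorname{bd}\mathcal A_i(y). \tag{2.2}$$

For $J\subset I$, a *$J$-selection* is a family $(a_i)_{i\in J}$ with $a_i\in\mathcal A_i$. A nonempty closed convex set $L\subset K$ is *$J$-solving* if every $J$-selection has a common zero in $L$. Such a set is $J'$-solving for all $J'\subset J$.

By compactness, $L$ is $J$-solving as soon as it is $F$-solving for every finite $F\subset J$. Compactness also shows that the intersection of a chain of $J$-solving sets is $J$-solving. So, by Zorn's lemma, every $J$-solving set contains a minimal one.

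**2.1. Lemma.** A nonempty closed convex set $L\subset K$ is $J$-solving if and only if, for every family of unit vectors $(\theta_i)_{i\in J}$, there is $y\in L$ with

$$h_i(\theta_i,y)\ge0\qquad\forall i\in J. \tag{2.3}$$

Proof. Suppose that (2.3) has no solution in $L$. By compactness, some finite system

$$\langle\theta_{i_k},a_k(y)\rangle\ge0\qquad(k=1,\dots,n),$$

with $i_k\in J$ and $a_k\in\mathcal A_{i_k}$, has none. Strictly separating the corresponding compact convex image of $L$ from $\mathbb R^n_+$, we get $\lambda_k\ge0$ such that

$$\sum_k\lambda_k\langle\theta_{i_k},a_k(y)\rangle<0\qquad\forall y\in L.$$

Collect the terms with the same index $i$. Since each $\mathcal A_i$ is convex, the sum becomes a finite sum $\sum_i\mu_i\langle\theta_i,b_i(y)\rangle$ with $b_i\in\mathcal A_i$. These $b_i$ have no common zero in $L$, so $L$ is not $J$-solving.

Conversely, suppose that $L$ is not $J$-solving. Then some selection $(a_i)_{i\in F}$, with $F\subset J$ finite, has no common zero in $L$. Separation gives vectors $v_i$ with $\sum_{i\in F}\langle v_i,a_i(y)\rangle<0$ on $L$. Put $\theta_i=v_i/|v_i|$ when $i\in F$ and $v_i\neq0$, and choose the other $\theta_i$ arbitrarily. Then (2.3) has no solution in $L$. □

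Call a subset of a compact convex set $L$ *large* if it is relatively open in $L$ and contains an extreme point of $L$.

**2.2. Lemma.** Let $L$ be a minimal $J$-solving set and let $W\subset L$ be large.

(i) There is a finite $F\subset J$ such that every $(J\setminus F)$-selection has a common zero in $W$.

(ii) For every $i\in J$ and $\varepsilon>0$ there is a large set $W'\subset W$ on which $|\rho_i|<3\varepsilon$.

Proof. (i) We may suppose that $W\ne L$. By (M), the set $R=\overline{\operatorname{co}}(L\setminus W)$ is a proper subset of $L$, so it is not $J$-solving. Hence for some finite $F\subset J$ there is an $F$-selection with no common zero in $R$. Complete it by an arbitrary $(J\setminus F)$-selection. The resulting $J$-selection has a common zero in $L$, and this zero lies in $L\setminus R\subset W$.

(ii) Let $E$ be the set of extreme points of $L$, and put

$$P=\{y\in L\mid\rho_j(y)\ge0\ \ \forall j\in J\},\qquad Z=\{y\in L\mid\rho_j(y)\le0\ \ \forall j\in J\}.$$

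The set $P$ is closed and contains every solution in $L$ of every system (2.3). By Lemma 2.1, $\overline{\operatorname{co}}\,P$ is $J$-solving. The set $Z$ contains every common zero in $L$ of every $J$-selection, so $\overline{\operatorname{co}}\,Z$ is $J$-solving too. By minimality both hulls equal $L$, and (M) gives

$$E\subset P,\qquad E\subset\overline Z. \tag{2.4}$$

Let $\gamma=\inf\rho_i(W\cap E)$. By (2.4), $\gamma\ge0$. Since $\rho_i$ is upper semicontinuous, the set

$$W_1=\{y\in W\mid\rho_i(y)<\gamma+\varepsilon\}$$

is large. Let $\theta$ run through a finite $(\varepsilon/M_i)$-net of the unit sphere. The closed convex sets

$$D_\theta=\{y\in L\mid h_i(\theta,y)\ge\gamma-\varepsilon\}$$

cover $W_1\cap E$. Take a minimal subcover, fix one member $D=D_\theta$, and remove the other members from $W_1$. What remains is a large set $W_2\subset W_1$ with $W_2\cap E\subset D$.

We claim that $\rho_i\ge\gamma-2\varepsilon$ on some large set $W'\subset W_2$. If $W_2=L$, then $D=L$ by the Krein–Milman theorem, and we take $W'=W_2$.

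Otherwise fix $e\in W_2\cap E$ and put $R=\overline{\operatorname{co}}(L\setminus W_2)$. By (M), $e\notin R$. The set $\operatorname{co}(D\cup R)$ is compact and contains $E$, so it equals $L$. Let $\lambda_0=\min\{1,\varepsilon/(2M_i)\}$ and

$$Q=\{(1-\lambda)u+\lambda v\mid u\in D,\ v\in R,\ \lambda_0\le\lambda\le1\}.$$

This set is compact. It does not contain $e$, because $e$ is extreme and $e\notin R$. Thus $W'=W_2\setminus Q$ is large. Every $y\in W'$ can be written as $(1-\lambda)u+\lambda v$ with $u\in D$, $v\in R$ and $0\le\lambda<\lambda_0$. By concavity,

$$\rho_i(y)\ge h_i(\theta,y)\ge h_i(\theta,u)-2\lambda M_i\ge\gamma-2\varepsilon.$$

This proves the claim.

By (2.4), $W'$ meets $Z$, and therefore $\gamma\le2\varepsilon$. On $W'$ we now have

$$-2\varepsilon\le\gamma-2\varepsilon\le\rho_i<\gamma+\varepsilon\le3\varepsilon.\qquad\square$$

Part (ii) gives approximate tangency for one index, and part (i) shows that solvability is lost for only finitely many indices. We next obtain tangency for those indices as well.

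**2.3. Lemma.** Let $J\neq\emptyset$, let $L$ be a minimal $J$-solving set, and let $W\subset L$ be large. Then there are a nonempty, at most countable set $N\subset J$ and a $(J\setminus N)$-solving set $L'\subset W$ such that $\rho_i=0$ on $L'$ for all $i\in N$.

Proof. Start with $W_0=W$ and a one-point set $N_0\subset J$. Suppose that a large set $W_{n-1}$ and a finite set $N_{n-1}\subset J$ have been chosen.

Finitely many applications of Lemma 2.2 (ii) give a large set $W'\subset W_{n-1}$ on which $|\rho_i|<1/n$ for all $i\in N_{n-1}$. Choose an extreme point of $L$ in $W'$ and a closed convex neighbourhood $V_n\subset W'$ of it, relative to $L$. The interior $W_n$ of $V_n$ in $L$ is large. By Lemma 2.2 (i) there is a finite set $N_n$, with $N_{n-1}\subset N_n\subset J$, such that $V_n$ is $(J\setminus N_n)$-solving.

Put $N=\bigcup_nN_n$ and $L'=\bigcap_nV_n$. The sets $V_n$ decrease and are $(J\setminus N)$-solving, so $L'$ is $(J\setminus N)$-solving. If $i\in N$, then $|\rho_i|<1/n$ on $L'$ for all sufficiently large $n$. □

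**2.4. Theorem.** Let $K$ be a nonempty compact convex subset of a Hausdorff locally convex space. Let each $\mathcal A_i$ be a nonempty convex set of continuous affine maps $K\to\mathbb R^{m_i}$ satisfying (2.1). Suppose that every $I$-selection has a common zero in $K$. Then the set

$$T=\{y\in K\mid 0\in\operatorname{bd}\mathcal A_i(y)\ \ \forall i\in I\}$$

is nonempty. Moreover, every $I$-selection has a common zero in $\overline{\operatorname{co}}\,T$.

Proof. Let $L_0\subset K$ be a minimal $I$-solving set and let $W$ be a large subset of $L_0$. We show that $W$ meets $T$.

Consider the pairs $(J,L)$ such that $J\subset I$, the set $L\subset W$ is $J$-solving, and $\rho_i=0$ on $L$ for all $i\in I\setminus J$. Lemma 2.3 provides one such pair. Order the pairs by inclusion in both coordinates. Every chain $(J_\alpha,L_\alpha)$ has the lower bound $(\bigcap J_\alpha,\bigcap L_\alpha)$, which is again such a pair. Hence there is a minimal pair $(J,L)$.

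Its second member is a minimal $J$-solving set. If $J$ were nonempty, Lemma 2.3, with $L$ itself as the large set, would give a smaller pair. So $J=\emptyset$, and (2.2) yields $\emptyset\ne L\subset W\cap T$.

Since $W$ was arbitrary, every extreme point of $L_0$ lies in $\overline T$. By the Krein–Milman theorem $L_0\subset\overline{\operatorname{co}}\,T$, which proves both assertions. □

We now derive the analytic and geometric forms of the support separation theorem. For one-point sets they reduce to the corresponding forms of the Hahn–Banach theorem.

**2.5. Theorem.** Let $X$ be a real or complex Hausdorff locally convex space and $p$ a continuous seminorm on $X$. For $i\in I$ let $c_i$ be a scalar and $A_i$ a nonempty convex set on which $p$ is bounded. Suppose that

$$\Big|\sum_i\lambda_ic_i\Big|\le p\Big(\sum_i\lambda_ia_i\Big)$$

for every transversal $(a_i)$ and every finitely supported family of scalars $(\lambda_i)$. Then there is $\psi\in X^*$ with $|\psi|\le p$ and $c_i\in\operatorname{bd}\psi(A_i)$ for all $i\in I$.

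Proof. The set $K=\{\psi\in X^*\mid|\psi|\le p\}$ is compact and convex. By the Hahn–Banach theorem, for each transversal the system $\psi(a_i)=c_i$, $i\in I$, has a solution in $K$. Apply Theorem 2.4 to

$$\mathcal A_i=\{\psi\mapsto\psi(a)-c_i\mid a\in A_i\}, \tag{2.5}$$

identifying $\mathbb C$ with $\mathbb R^2$ in the complex case. □

**2.6. Theorem.** Let $(A_i)_{i\in I}$ be nonempty bounded convex subsets of a real or complex Hausdorff locally convex space $X$. If every transversal flat misses a nonempty open convex set $U$, then some closed hyperplane missing $U$ is tangent to every $A_i$. In particular, a common tangent exists whenever the union of the transversal flats is not dense in $X$.

Proof. We may suppose that $0\in U$. The set

$$K=\{\psi\in X^*\mid\operatorname{Re}\psi\le1\text{ on }U\} \tag{2.6}$$

is convex, equicontinuous and compact. In particular it is uniformly bounded on each $A_i$. Since $U$ is open, every $\psi\in K$ satisfies $\operatorname{Re}\psi<1$ on $U$.

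In the real case, each transversal flat lies in a hyperplane $\{\psi=1\}$ with $\psi\in K$. Apply Theorem 2.4 to (2.5) with $c_i=1$. It gives $\psi\in K$ with $1\in\operatorname{bd}\psi(A_i)$ for all $i$. Then $\psi\ne0$, and $\{\psi=1\}$ is the required hyperplane.

In the complex case, each transversal flat lies in a real hyperplane $\{\operatorname{Re}\psi=1\}$ with $\psi\in K$. Since the flat is complex, $\psi$ is constant on it. Fix $i_0\in I$. The constant lies in the compact segment

$$S=\Big\{c\in\mathbb C\ \Big|\ \operatorname{Re}c=1,\ |c|\le\sup_{\varphi\in K,\ a\in A_{i_0}}|\varphi(a)|\Big\}.$$

Apply Theorem 2.4 on $K\times S$ to the maps $(\psi,c)\mapsto\psi(a)-c$, $a\in A_i$. The resulting pair has $\psi\neq0$, and $\{\psi=c\}$ is the required hyperplane. □

From now on all spaces are real.

**2.7. Remark.** By Lemma 2.1 applied to (2.6), the hypothesis of Theorem 2.6 is a separation condition. It holds exactly when, for each nonempty $J\subset I$, a closed hyperplane separates $\bigcup_{i\in J}A_i$ from $U\cup\bigcup_{i\notin J}A_i$. The separation need not be strict.

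Theorem 2.1 of [4] is the case of the two sets $\{x_0\}$ and $A$, where $A$ is bounded, closed and convex, $x_0\notin A$ and $\dim X\ge2$. Indeed, take $x_0=0$ and choose $\varphi_1\in X^*$ with $\varphi_1\ge1$ on $A$. Choose $\varphi_2\in X^*$ independent of $\varphi_1$ with $|\varphi_2|\le1$ on $A$. All transversal flats lie in the proper closed set $\{|\varphi_2|\le|\varphi_1|\}$.

We turn to unbounded sets. Say that a convex set $A$ *has bounded slices* if $\{a\in A\mid\psi(a)\ge t\}$ is bounded whenever $t\in\mathbb R$ and $\psi\in X^*\setminus\{0\}$ is bounded above on $A$. Bounded sets and solid paraboloids are examples.

**2.8. Theorem.** Let $(A_i)_{i\in I}$ be nonempty convex subsets of a Hausdorff locally convex space, at least one of them bounded. Suppose that every transversal flat misses a nonempty open convex set $U$. Then there are a continuous seminorm $p$ and a closed hyperplane $\{\psi=c\}$ missing $U$ such that each $A_i$ lies on one side of the hyperplane and

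$$\inf_{a\in A_i}\frac{|\psi(a)-c|}{1+p(a)}=0. \tag{2.7}$$

This hyperplane is tangent to every $A_i$ that has bounded slices.

Proof. The assertion is invariant under translation, so let $0\in U$. Take $K$ from (2.6), and let $p$ be the Minkowski functional of $U\cap(-U)$. Then $|\psi|\le p$ for all $\psi\in K$. Let $\mathcal A_i$ be the convex hull of the functions

$$\psi\mapsto\frac{\psi(a)-1}{1+p(a)},\qquad a\in A_i.$$

Then (2.1) holds with $M_i=1$. Each member of $\mathcal A_i$ is a positive multiple of $\psi\mapsto\psi(a')-1$ for some $a'\in A_i$, so every selection has a common zero in $K$.

Theorem 2.4 gives $\psi\in K$ such that, for each $i$, the supremum or the infimum of $(\psi(a)-1)/(1+p(a))$ over $A_i$ is zero. Since one $A_i$ is bounded, $\psi\neq0$. This proves the first assertion, with $c=1$.

Now let $A=A_i$ have bounded slices. Changing the signs of $\psi$ and $c$ if necessary, we may suppose that $\psi\le c$ on $A$. Fix $a_0\in A$, and choose $R$ so that $p\le R$ on

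$$S=\{a\in A\mid\psi(a)\ge\psi(a_0)-1\}.$$

For $a\in A\setminus S$, the point $a_0+(a-a_0)/(\psi(a_0)-\psi(a))$ lies in $S$. It follows that

$$p(a)\le R+2R\,(c-\psi(a))\qquad\forall a\in A.$$

Together with (2.7), this forces $\sup\psi(A)=c$. □

**2.9. Remark.** Condition (2.7) allows tangency at infinity, and this cannot be avoided. Take the sets $\{0\}$ and $[1,\infty)^2$ in $\mathbb R^2$. Their transversal flats lie in $\{(x,y)\mid xy\ge0\}$, but they have no common tangent.

Next we determine when points of contact can be required.

**2.10. Theorem.** For a Banach space $X$ the following are equivalent.

(i) $X$ is reflexive.

(ii) Every family of nonempty bounded closed convex sets whose transversal flats have a non-dense union has a common tangent that meets every member.

Proof. In a reflexive space such sets are weakly compact, so (ii) follows from Theorem 2.6.

Let $X$ be nonreflexive. Choose $f\in X^*$ and $u\in X$ with $f(u)=1$. The space $Y=\ker f$ is nonreflexive. By James's theorem [6], some functional $g$ of norm one on $Y$ does not attain its norm. Extend it to $X$ by $g(u)=0$.

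Consider the family consisting of $A=u+B_Y$, where $B_Y$ is the closed unit ball of $Y$, and of all one-point subsets of $\ker f\cap\ker g$. Its transversal flats lie in the proper closed set $\{|g|\le|f|\}$.

A common tangent contains $\ker f\cap\ker g$, so it has the form $\{\alpha f+\beta g=0\}$. The image of $A$ under $\alpha f+\beta g$ is an open interval if $\beta\ne0$, and a nonzero point if $\beta=0$. In neither case can the hyperplane both meet $A$ and be tangent to it. □

Theorem 2.6 does not say on which side of the tangent a given set lies. The last two results of this section address that question.

**2.11. Theorem.** Let $X$ be a Hausdorff locally convex space and $K\subset X^*$ a compact convex set. Let the nonempty sets $A_i\subset X$ and the numbers $c_i\in\mathbb R$, $M_i>0$ satisfy $|\psi(a)-c_i|\le M_i$ for all $\psi\in K$ and $a\in A_i$. Suppose there is $\delta\in(0,1]$ such that, for each $s\in\{-1,1\}^I$, some $\varphi\in K$ satisfies

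$$s_i(\varphi(a)-c_i)\ge\delta M_i\qquad\forall i\in I\ \ \forall a\in A_i. \tag{2.8}$$

Then for each $d\in\{-1,1\}^I$ there is $\psi\in K$ with $\sup d_i\psi(A_i)=d_ic_i$ for all $i$.

Proof. For $\psi\in K$ put

$$g_i(\psi)=\sup_{a\in A_i}\frac{d_i(\psi(a)-c_i)}{M_i},\qquad r(\psi)=\sup_i|g_i(\psi)|\le1.$$

Given $\psi$, use (2.8) to choose $\varphi\in K$ so that the values of $d_i(\varphi-c_i)/M_i$ on $A_i$ lie in $[-1,-\delta]$ when $g_i(\psi)\ge0$, and in $[\delta,1]$ otherwise. Let $t=r(\psi)/2$ and $\psi'=(1-t)\psi+t\varphi$. In the two cases we have, respectively,

$$-t\le g_i(\psi')\le r(\psi)-t\delta,\qquad -r(\psi)+t\delta\le g_i(\psi')\le t.$$

Hence $r(\psi')\le(1-\delta/2)\,r(\psi)$. Also $|\psi'-\psi|\le r(\psi)M_i$ on $A_i$.

Iteration gives a sequence $(\psi_n)$ in $K$ that converges uniformly on each $A_i$ and satisfies $r(\psi_n)\to0$. Any cluster point $\psi\in K$ has $g_i(\psi)=0$ for all $i$. □

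The constant $\delta$ in (2.8) cannot be replaced by positive numbers depending on $i$.

**2.12. Theorem.** In every nonreflexive Banach space $X$ there are nonempty bounded closed convex sets $A_1,A_2,\dots$ and a closed ball $K\subset X^*$ with the following properties.

(i) For each $s\in\{-1,1\}^{\mathbb N}$, some $\varphi\in K$ satisfies $s_j(\varphi-1)\ge3^{-j}/2$ on $A_j$ for all $j$. Consequently all transversal flats miss an open ball about $0$.

(ii) No $\psi\in X^*$ satisfies $\sup\psi(A_j)=1$ for all $j$, although every finite set of these equations has a solution in $K$.

Proof. By James's characterization of nonreflexivity [6], there are bounded sequences $(x_n)\subset X$ and $(f_k)\subset X^*$ with $f_k(x_n)=1$ for $k\le n$ and $f_k(x_n)=0$ for $k>n$. Put $x_0=0$ and $e_n=x_n-x_{n-1}$, so that $f_k(e_n)=\delta_{kn}$. Let

$$A_j=\overline{\operatorname{co}}\{e_j+x_n\mid n\ge j\},\qquad K=\{\psi\in X^*\mid\|\psi\|\le2\sup\nolimits_k\|f_k\|\}.$$

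(i) If all $s_j=-1$, take $\varphi=0$. Otherwise let $l$ be the first index with $s_l=1$. Put $y_k=s_k3^{-k}$ for $k\ne l$, and $y_l=1-\sum_{k\ne l}y_k\in[1/2,3/2]$. Then $\varphi=\sum_ky_kf_k$ belongs to $K$, and

$$\varphi(e_j+x_n)-1=y_j-\sum_{k>n}y_k\qquad(n\ge j).$$

We have $s_jy_j\ge3^{-j}$. The terms of the sum with $k\neq l$ contribute at most $3^{-j}/2$ in absolute value. The positive term $y_l$ occurs only if $j<l$, and then $s_j=-1$, so it acts in the required direction. This proves the inequality.

By Lemma 2.1, each transversal lies in a hyperplane $\{\psi=1\}$ with $\psi\in K$. All these hyperplanes miss a fixed open ball about $0$.

(ii) The functional $f_{n+1}$ solves the first $n$ equations. Suppose that $\psi$ solves them all. Put $y_j=\psi(e_j)$ and $S_n=y_1+\dots+y_n=\psi(x_n)$. Then $(S_n)$ is bounded and

$$y_j=1-\sup_{n\ge j}S_n .$$

Thus $(y_j)$ is nondecreasing. Boundedness of $(S_n)$ forces $y_j\le0$ for all $j$. But then all $S_n\le0$, and the displayed equation gives $y_j\ge1$, a contradiction. □

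**2.13. Remark.** We have not been able to decide whether, in a reflexive Banach space, the hypothesis of Theorem 2.6 alone allows all sides to be prescribed.

## 3. AN APPLICATION TO SURROGATE REVERSE DUALITY

Let $X$ be a Hausdorff locally convex space. For $i\in I$ let $A_i\subset X$ be nonempty, weakly compact and convex, and let $c_i\in\mathbb R$. We consider maximization over

$$C=\{\psi\in X^*\mid\inf\psi(A_i)\le c_i\le\sup\psi(A_i)\ \ \forall i\in I\}.$$

Each inequality removes a convex set from $X^*$, so $C$ is defined by reverse convex constraints, possibly infinitely many. Since each $\psi(A_i)$ is a compact interval, $C$ is also the union, over all transversals, of the solution sets of the linear systems

$$\psi(a_i)=c_i\qquad\forall i\in I. \tag{3.1}$$

Let $\mathcal D=\{-1,1\}^I$ and put

$$\Delta_d=\{\psi\in X^*\mid\sup d_i\psi(A_i)=d_ic_i\ \ \forall i\in I\},\qquad T=\bigcup_{d\in\mathcal D}\Delta_d\subset C.$$

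In the terminology of [4], maximizing over each $\Delta_d$ and then over $d$ is a surrogate reverse dual problem of the first type. The duality criterion in [4, Theorem 3.7] requires the sets $\Delta_d$ to cover $C$. In the next theorem each $\Delta_d$ has at most one point, yet there is no duality gap.

**3.1. Theorem.** Suppose that $C$ is equicontinuous and that (3.1) has a solution in $X^*$ for every transversal. Then each $\Delta_d$ has at most one point, and

$$\overline{\operatorname{co}}\,C=\overline{\operatorname{co}}\,T. \tag{3.2}$$

Consequently, for every weak* lower semicontinuous quasiconvex function $f:X^*\to\overline{\mathbb R}$,

$$\sup_{\psi\in C}f(\psi)=\sup_{d\in\mathcal D}\ \sup_{\psi\in\Delta_d}f(\psi). \tag{3.3}$$

Proof. The set $C$ contains no line, so each system (3.1) has exactly one solution. Equivalently, only the zero functional vanishes on a transversal.

Let $\psi,\psi'\in\Delta_d$, and let $a_i,a_i'\in A_i$ maximize $d_i\psi$ and $d_i\psi'$, respectively. Then

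$$d_i(\psi-\psi')(a_i)\ge0\ge d_i(\psi-\psi')(a_i').$$

So $\psi-\psi'$ vanishes at some point of each $A_i$, and therefore $\psi=\psi'$.

The set $K=\overline{\operatorname{co}}\,C$ is equicontinuous and compact. By Theorem 2.4 applied to (2.5), each system (3.1) has a solution in $\overline{\operatorname{co}}\,T$. Uniqueness gives $C\subset\overline{\operatorname{co}}\,T$, and (3.2) follows.

Finally, the set $\{\psi\mid f(\psi)\le\sup f(T)\}$ is closed and convex and contains $T$. It therefore contains $C$, which proves (3.3). □

For $X=\mathbb R^n$ and $n$ boxes $A_i$, formula (3.2) is contained in Rohn's description of the convex hull of the solution set of a regular interval system [9].

For the vector case, write $v\ll u$ if $v_k<u_k$ for all $k$. For a nonempty set $B\subset\mathbb R^m$, the set $\operatorname{Sup}B$ of [4] consists of the maximal elements of

$$\{u\in(\mathbb R\cup\{+\infty\})^m\mid v\in B-\operatorname{int}\mathbb R^m_+\text{ for every }v\in\mathbb R^m\text{ with }v\ll u\}.$$

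In particular, it depends only on $B-\operatorname{int}\mathbb R^m_+$. We obtain strong duality for the convexified sets of values.

**3.2. Theorem.** Under the hypotheses of Theorem 3.1, let $F:X^*\to\mathbb R^m$ have convex, weak* lower semicontinuous components. Then

$$\operatorname{Sup}\operatorname{co}F(C)=\operatorname{Sup}\operatorname{co}\bigcup_{d\in\mathcal D}F(\Delta_d).$$

Proof. The sets $\operatorname{co}F(C)-\operatorname{int}\mathbb R^m_+$ and $\operatorname{co}F(T)-\operatorname{int}\mathbb R^m_+$ are nonempty, open and convex. Their support functions equal $+\infty$ outside $\mathbb R^m_+$. They agree at each $\lambda\in\mathbb R^m_+$, by (3.3) applied to $f=\langle\lambda,F\rangle$. Hence the two sets have the same closure, and being open and convex they coincide. □
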